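# IDENTIFICATION, EFFICIENT SELECTION AND MINIMAX RATES FOR CURRENT STATUS DATA WITH UNKNOWN LETHALITY UNDER THE ADDITIVE HAZARDS MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Additive hazards regression for current status data usually takes the monitoring time to be conditionally independent of the failure time. In a tumorigenicity study this says that the tumor does not affect survival. We remove the assumption. We keep an additive model for onset and a proportional hazards model, with coefficient $\gamma$, for tumor-free death, and leave the law of death after onset unspecified. We assume a fixed number of bounded time-independent covariates $Z$, bounded baseline hazards, and a tumor-free death rate bounded away from zero. The regression coefficients are then identified without sacrifices or cause-of-death data, and so is the incidence curve if $\gamma\ne0$. If $e^{\gamma'Z}$ is not affine in $Z$ and the onset hazard is bounded away from zero, we obtain a root-$n$ normal estimator and an adaptive Lasso with the oracle property. They are efficient when the death hazard after onset is bounded. For a single dose covariate we find the minimax rate of the additive coefficient at every $\gamma$. Its worst case is $n^{-1/5}$ with two dose levels and $n^{-5/16}$ with three or more. The cumulative incidence rate at an interior time has minimax rate $\min\{1,(n|\gamma|^2)^{-1/5}\}$.

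**Keywords:** Additive hazards model; current status data; informative monitoring; tumor lethality; adaptive Lasso; minimax rate

**2010 MR Subject Classification:** 62N02; 62G20; 62C20

## 1 Introduction

With current status data each subject is examined once, and one learns only whether the event has already happened. Lin, Oakes and Ying [1] analysed such data by combining an additive hazards model for the event with a proportional hazards model for the monitoring time. Martinussen and Scheike [2] and Lu and Song [3] gave efficient estimators. Zhang and Wang [4] added the adaptive Lasso of Zou [5] to the method of [1] and applied it to liver tumors in mice. In these papers the monitoring time may depend on the covariates, but given the covariates it must be independent of the event time.

In a tumorigenicity study the monitoring time is the time of death, so this condition fails when the tumor shortens life. Without further structure, tumor incidence is then not identifiable (Clifford [6], McKnight and Crowley [7]). One remedy is to collect more data, through interim sacrifices [8] or cause-of-death assessments. The other is to model the dependence. Dinse [9] assumed a constant difference between the death rates with and without the tumor, and Lindsey and Ryan [10] a constant ratio. Zhang, Sun and Sun [11] used a shared frailty, while Ma, Hu and Sun [12] and Zhao et al. [13] used a specified copula. To our knowledge, all existing regression methods that do without extra data restrict the dependence in some such way.

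This paper shows that no such restriction is needed. Read the two regression models of [1, 4] as models for the two ways of leaving the tumor-free state. They then determine the covariate effects, whatever happens after onset. Write $\beta$ for the effect on onset and $\gamma$ for the effect on tumor-free death. Under the boundedness conditions of Section 2 we prove the following.

1. The coefficients $\beta$ and $\gamma$ are identified, even with only two groups. The baseline incidence is identified if $\gamma\neq0$, and need not be if $\gamma=0$.
2. Suppose that $e^{\gamma'Z}$ is not affine in $Z$ and that the onset hazard is bounded away from zero. Then $\beta$ has a root-$n$ normal estimator, and oracle selection is possible. If the death hazard after onset is bounded, the estimator attains the information bound.
3. One estimator adapts to the unknown $\gamma$ and attains the optimal rates in the table. The lower bounds hold even if $\gamma$ is known and the tumor is known to raise the death rate by at most one percent.

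| Target and design | $\gamma=0$ | fixed $\gamma\ne0$ | worst case over $\gamma$ |
|---|---|---|---|
| $\beta$, two dose levels | $n^{-1/2}$ | $n^{-1/5}$ | $n^{-1/5}$ |
| $\beta$, three or more dose levels | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-5/16}$ |
| cumulative incidence rate at an interior time | not identified | $n^{-1/5}$ | order 1 |

Several tools are borrowed. Identification from behaviour near time zero appears in other duration models in Elbers and Ridder [14] and Heckman and Honoré [15], and Hahn [16] showed that it can come with zero information. The analysis of a minimum distance estimator through a modulus of continuity follows Donoho and Liu [17]. Penalizing a quadratic approximation is due to Wang and Leng [18].

Section 2 gives the model and the identification theorem. Section 3 develops efficient estimation and selection, and Section 4 proves the upper and lower bounds on the rates. Section 5 applies them to dose-response designs, and Section 6 discusses their limits.

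## 2 Notations and Models

### 2.1 Monitoring with Unknown Lethality

Scale time so that the study ends at $1$, when the survivors are examined. Let $T$ be the onset time and $D$ the time of natural death. We observe $n$ independent copies of $(C,\delta,Z)$, where $C=\min(D,1)$ and $\delta=1\{T\ge C\}$. The covariate $Z\in[-1,1]^p$ has a fixed unknown law $Q$ with nonsingular covariance matrix $\Sigma$.

A subject who is alive and tumor-free at time $t$ and has $Z=z$ is assumed to have

$$\text{onset hazard }\ \lambda(t)+\beta'z,\qquad\text{death hazard }\ \alpha(t)r(z),\quad r(z)=e^{\gamma'z}.\tag{2.1}$$

**The law of $D$ after onset is arbitrary.** It may depend in any way on the onset time and on $Z$. The model of [1, 4] with time-independent covariates is the special case in which the death hazard is still $\alpha(t)r(z)$ after onset.

Put $\Lambda(t)=\int_0^t\lambda$, $A(t)=\int_0^t\alpha$, $\theta=(\beta',\gamma')'$ and $\vartheta=(\theta,A,\Lambda)$. Fix a known $L\ge2$, and let $\mathcal V$ be the set of $\vartheta$ with

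$$|\beta|\le L,\qquad|\gamma|\le L,\qquad 1/L\le\alpha\le L,\qquad|\lambda|\le L.\tag{2.2}$$

No smoothness of $\alpha$ or $\lambda$ is assumed. Let $\mathcal P$ be the set of laws satisfying (2.1) with $\vartheta\in\mathcal V$ and $Z\sim Q$. True values carry the subscript $0$ when necessary.

We write $Q\phi=\int\phi\,dQ$, and $Q_n$ and $\mathbb P_n$ for the empirical measures of the covariates and of the data. Positive constants $K,c$ may change from line to line. They depend only on $L$, $Q$ and quantities declared fixed. Probabilities are outer probabilities where necessary.

The probability of being alive and tumor-free at $t$ is $\bar F(t,z)=\exp\{-\Lambda(t)-t\beta'z-A(t)r(z)\}$. Hence $N(t)=\delta1\{C\le t\}$ satisfies

$$E\{dN(t)\mid Z=z\}=w(t,z)\,dH(t),\qquad w(t,z)=\exp\big[1\{t<1\}\gamma'z-t\beta'z-A(t)r(z)\big].\tag{2.3}$$

Here $H$ has density $\alpha e^{-\Lambda}$ on $[0,1)$ and an atom $e^{-\Lambda(1)}$ at $1$. Formula (2.3) does not involve the lethality. We write $f_\vartheta=\alpha e^{-\Lambda}w$ for the subdensity of tumor-free natural deaths.

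For two parameters $\vartheta,\tilde\vartheta$, put $u=\gamma-\tilde\gamma$, $v=\beta-\tilde\beta$, $a=A-\tilde A$ and $\Delta=\log w-\log\tilde w$. For $t<1$,

$$\Delta(t,z)=(u-tv)'z-a(t)r(z)-\tilde A(t)\{r(z)-\tilde r(z)\}.\tag{2.4}$$

Finally, project $r$ on the affine functions in $L_2(Q)$:

$$r(z)=b_*+b'z+r^\perp(z),\qquad b=\Sigma^{-1}\operatorname{Cov}(Z,r),\qquad\rho(\gamma)=\|r^\perp\|_{L_2(Q)}.$$

The vector $b$ is Lipschitz in $\gamma$, and $c|\gamma|\le|b|\le K|\gamma|$. The lower bound holds because $\gamma'\Sigma b=\operatorname{Cov}(\gamma'Z,e^{\gamma'Z})\ge c\,\gamma'\Sigma\gamma$. Since $r^\perp$ is also the residual of $r-1-\gamma'z$, we have $\|r^\perp\|_{C^p}\le K|\gamma|^2$, where $C^p=C^p([-1,1]^p)$. In particular $\rho(\gamma)\le K|\gamma|^2$.

We use two facts from van der Vaart and Wellner [19, Theorems 2.7.1, 2.5.2 and 2.14.1].

- Bounded sets of $C^p$, and of Lipschitz functions on an interval, have supremum-norm entropy $O(1/\epsilon)$.
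- A class with bounded envelope $F$ and uniform $L_2$ entropy $O(1/\epsilon)$ relative to $F$ is Donsker, and satisfies $E\sup_f|(\mathbb P_n-P)f|\le Kn^{-1/2}\|F\|_{L_2(P)}$.

### 2.2 Identification

**Theorem 2.1** Let $\vartheta,\tilde\vartheta\in\mathcal V$ satisfy $f_\vartheta=f_{\tilde\vartheta}$ almost everywhere with respect to $dt\,dQ$. Then $\beta=\tilde\beta$ and $\gamma=\tilde\gamma$. If $\gamma\ne0$, then also $A=\tilde A$ and $\Lambda=\tilde\Lambda$.

**Proof** The function $\Delta(t,\cdot)$ is $Q$-a.s. constant for almost every $t$, and by continuity for every $t<1$. Taking $t=0$ in (2.4) gives $u=0$.

Next, $\int_0^tQf_\vartheta\,ds=Q(r)A(t)+O(t^2)$, and the same holds for $\tilde\vartheta$. Thus $a(t)=O(t^2)$ and $\Delta(t,z)/t=-v'z+O(t)$. Letting $t\to0$ gives $v=0$.

It follows that $a(t)r(\cdot)$ is constant. If $\gamma\neq0$, this forces $a=0$, and then $\Lambda=\tilde\Lambda$. ∎

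For lower bounds we need to know which laws of the tumor-bearing deaths are possible. Let $q(t,z)$ denote the subdensity of natural deaths with tumor.

**Lemma 2.2** Let $\vartheta$ have a nonnegative onset hazard and let $q\ge0$. Suppose that

$$V(t,z)=\int_0^t\{(\lambda(s)+\beta'z)\bar F(s,z)-q(s,z)\}\,ds$$

is positive for $0<t\le1$, and that $\mu=q/V$ is bounded. Then the Markov model with death hazard $\mu$ after onset has subdensity $q$, and $P(\delta=0,C=1\mid Z=z)=V(1,z)$.

**Proof** The probability of being alive with tumor is the unique solution of $y'=(\lambda+\beta'z)\bar F-\mu y$ with $y(0)=0$. The function $V$ is such a solution, and $\mu V=q$. ∎

## 3 Adaptive Lasso Estimation Procedure

In this section $P_0\in\mathcal P$ is fixed, and we assume

**(A)** $\rho(\gamma_0)>0$, and $\lambda_0(t)+\beta_0'z$ is bounded away from zero on $[0,1]\times\operatorname{supp}Q$.

The partial likelihood of [1, 4] compares a subject with the risk set, whose composition depends on the lethality. By (2.3), the covariate of a subject with $dN(t)=1$ has $Q$-density proportional to $w(t,\cdot)$. We therefore compare the subject with the whole cohort:

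$$l_n(\theta,A)=\sum_{i=1}^n\int\log\frac{w(t,Z_i)}{Q_nw(t,\cdot)}\,dN_i(t).\tag{3.1}$$

Integrals with respect to $N$ and $H$ include the point $1$. Let $(\check\theta,\check A)$ maximize (3.1) subject to (2.2), and put $d\check H=n^{-1}\sum_idN_i/Q_n\check w$.

To correct this estimator, define

$$U=\frac{\partial\log w}{\partial\theta}=\begin{pmatrix}-tz\\ \big[1\{t<1\}-A(t)r(z)\big]z\end{pmatrix},\qquad x=\begin{pmatrix}1\\ r(z)\end{pmatrix},\qquad\pi(z)=1-\int w\,dH.$$

Thus $\pi(z)=P(\delta=0\mid Z=z)$, which is bounded away from zero by (A). Let $m(z)$ and $g(t,z)$ solve

$$g=U+m-B(t)x,\qquad B(t)=Q[(U+m)x'w]\{Q[xx'w]\}^{-1},\qquad m=\int gw\,dH.\tag{3.2}$$

This system has a unique solution with $m\in L_2(Q)$. To see this, let $\Pi_t$ be the projection on the orthogonal complement of $x$ in $L_2(w(t,\cdot)Q)$, and put $\mathcal Km=\int(\Pi_tm)w\,dH$. Then (3.2) says that $m-\mathcal Km=\int(\Pi_tU)w\,dH$. The operator $\mathcal K$ is symmetric on $L_2(Q)$, and for scalar $m$,

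$$0\le Q[m\,\mathcal Km]=\int Q[(\Pi_tm)^2w]\,dH\le Q[(1-\pi)m^2].$$

Hence $\|\mathcal K\|\le1-\inf\pi<1$. The solution satisfies

$$Q[gx'w]=0\ \text{ for every }t,\qquad\pi m=\int(U-Bx)w\,dH.\tag{3.3}$$

Put

$$U^*=\int g\,dN-m(Z),\qquad\Omega=\int Q[gU'w]\,dH=\int Q[gg'w]\,dH-Q[mm'].$$

A check denotes any of these objects computed from $(\check\theta,\check A,\check H,Q_n)$. The function $\check m$ is found from a linear system of order $n$, and is extended to $\operatorname{supp}Q$ by (3.3). We show below that everything is well defined with probability tending to one. Our estimators are

$$\hat\theta=\check\theta+\check\Omega^{-1}\frac1n\sum_{i=1}^n\int\check g(t,Z_i)\,dN_i(t),\tag{3.4}$$

$$\hat\theta^{\rm aL}=\arg\min_\theta\Big\{\tfrac12(\theta-\hat\theta)'\check\Omega(\theta-\hat\theta)+\kappa_n\sum_{j=1}^p|\beta_j|/|\hat\beta_j|\Big\}.\tag{3.5}$$

**Lemma 3.1** Under (A), $\|\check A-A_0\|_\infty=o_p(1)$ and

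$$|\check\theta-\theta_0|^2+\int(\check A-A_0)^2dH_0+\|\check H-H_0\|_\infty^2=o_p(n^{-1/2}).$$

**Proof** For $\eta=(\theta,A)$, put $\ell_\eta=\int\log\{w(t,Z)/Qw(t,\cdot)\}\,dN(t)$. Use the notation (2.4) with $\vartheta=\vartheta_0$ and with $\eta$ as the second parameter. Let $\sigma^2(t)=\operatorname{Var}_Q\Delta(t,\cdot)$.

Let $E_t$ be expectation under the $Q$-density proportional to $w_0(t,\cdot)$. Since $\Delta$ and $\log w_0$ are bounded,

$$P_0(\ell_{\eta_0}-\ell_\eta)=\int\{\log E_te^{-\Delta}+E_t\Delta\}\,Qw_0\,dH_0\ge c\int\sigma^2\,dH_0.$$

By (A), the functions $1,z_1,\dots,z_p,r_0$ are linearly independent in $L_2(Q)$. Therefore

$$\sigma(t)\ge c\{|u-tv|+|a(t)|\}-Kt|u|,\qquad t<1.$$

The average of $|u-tv|$ over $[0,h]$ is at least $c(|u|+h|v|)$. Averaging with a small fixed $h$ thus gives $|u|+|v|\le K\int_0^h\sigma\,dt$. Also $|a(t)|\le K\{\sigma(t)+|u|+|v|\}$ for every $t\le1$. Hence

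$$P_0(\ell_{\eta_0}-\ell_\eta)\ge c\,d^2(\eta),\qquad d^2(\eta)=|\theta-\theta_0|^2+\int(A-A_0)^2dH_0.$$

The class $\{\ell_\eta\}$ has supremum-norm entropy $O(1/\epsilon)$. The gradient of $\log(Q_nw/Qw)$ with respect to $(\theta,A(t))$ is uniformly $O_p(n^{-1/2})$. The inequality $l_n(\check\eta)\ge l_n(\eta_0)$ therefore gives

$$c\,d^2(\check\eta)\le(\mathbb P_n-P_0)(\ell_{\check\eta}-\ell_{\eta_0})+O_p(n^{-1/2})\{|\check\theta-\theta_0|+\|\check A-A_0\|_\infty\}.$$

The right side is $O_p(n^{-1/2})$, so $d(\check\eta)=o_p(1)$. As $\check A-A_0$ is uniformly Lipschitz, $\|\check A-A_0\|_\infty=o_p(1)$. By asymptotic equicontinuity, the right side is then $o_p(n^{-1/2})$.

Finally, $1/Q_n\check w$ has uniformly bounded variation in $t$. Integration by parts gives $\check H(t)=\int_{[0,t]}(Qw_0/Q_n\check w)\,dH_0+O_p(n^{-1/2})$ uniformly in $t$. Hence $\|\check H-H_0\|_\infty\le Kd(\check\eta)+O_p(n^{-1/2})$. ∎

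**Theorem 3.2** Under (A), $\Omega$ is nonsingular, $\check\Omega\to\Omega$ in probability, and

$$\sqrt n(\hat\theta-\theta_0)=\Omega^{-1}\sqrt n\,\mathbb P_nU^*+o_p(1)\xrightarrow{d}N(0,\Omega^{-1}).$$

Suppose also that the death hazard after onset, which may depend on the onset time, is bounded. Then $\hat\theta$ is semiparametrically efficient in the model (2.1) with unspecified baseline hazards and lethality.

**Proof** (1) *The information matrix.* At the true parameter, define

$$\mathcal S(k)=\int k\,dN-\frac{1-\delta}{\pi(Z)}\int kw\,dH$$

for functions $k(t,z)$. This has conditional mean zero given $Z$. By (3.3), $U^*=\mathcal S(U-Bx)$. Since $\int g\,dN$ vanishes when $\delta=0$,

$$E\{U^*\mathcal S(k)\}=\int Q[gkw]\,dH.\tag{3.6}$$

With (3.3), this gives $E(U^*U^{*\prime})=\Omega$.

Suppose that $(v',u')U^*=0$ a.s. Then $(u-tv)'z-A_0(t)r_0(z)u'z$ lies in the span of $1$ and $r_0$ for almost every $t$, and by continuity for every $t<1$. By (A), taking $t=0$ gives $u=0$, and then $v=0$. So $\Omega$ is nonsingular.

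(2) *The estimated weights.* By Lemma 3.1, with probability tending to one, $\check\pi\ge c$ on $\operatorname{supp}Q$ and the eigenvalues of $Q_n[\check x\check x'\check w]$ exceed $c$ for all $t$. On this event the operator bound gives $\|\check m\|_{L_2(Q_n)}\le K$. Hence $\check B$ is bounded by $K$ and is $K$-Lipschitz on $[0,1)$.

By (3.3), $\check m$ is a ratio of functions bounded in $C^p$, with denominator at least $c$ on $\operatorname{supp}Q$. Thus $\check g$ lies in a fixed class with supremum-norm entropy $O(1/\epsilon)$.

Take any subsequence along which, almost surely, $\check\theta$, $\check A$ and $\check H$ converge uniformly and $Q_n$ converges weakly. By the Arzelà–Ascoli theorem, every further subsequence of $\check B$ has a uniform limit point. Along it, $\check m$ converges uniformly on $\operatorname{supp}Q$ by (3.3), and the limits solve (3.2). By uniqueness, $\check g\to g$ uniformly and $\check\Omega\to\Omega$, both in probability.

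(3) *The expansion.* Write

$$\mathbb P_n\int\check g\,dN=\mathbb P_n\int\check g\,(dN-w_0\,dH_0)+\int Q_n[\check gw_0]\,dH_0.$$

For each fixed weight, the integral in the first term has mean zero. By step (2) and the Donsker property, the first term equals $\mathbb P_nU^*+o_p(n^{-1/2})$.

For the second term, expand

$$w_0=\check w\big\{1+\check U'(\theta_0-\check\theta)-\check r(A_0-\check A)+O\big(|\check\theta-\theta_0|^2+(\check A-A_0)^2\big)\big\}.$$

The terms in $1$ and $\check r$ contribute nothing, because $Q_n[\check g\check x'\check w]=0$ for every $t$. By Lemma 3.1, the second term is

$$\int Q_n[\check g\check U'\check w]\,dH_0\;(\theta_0-\check\theta)+o_p(n^{-1/2}).$$

The integrand has bounded variation. Replacing $H_0$ by $\check H$ therefore costs at most $K\|\check H-H_0\|_\infty|\check\theta-\theta_0|=o_p(n^{-1/2})$. The second term is thus $\check\Omega(\theta_0-\check\theta)+o_p(n^{-1/2})$, and (3.4) gives the expansion.

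(4) *Efficiency.* The added assumption and (A) give $q_0\le KV_0$ and $V_0(t,z)\ge ct$. Let $k_1$ be bounded, and let $k_2$ be Lipschitz with $k_2(0)=0$. For $y\in\mathbb R^{2p}$, consider

$$\theta_s=\theta_0+sy,\qquad\alpha_s=\alpha_0(1+sk_1),\qquad\Lambda_s=\Lambda_0+sk_2,\qquad q_s=q_0\pi_s/\pi_0.$$

Then $V_s=V_0+O(|s|t)$, so for small $s$ Lemma 2.2 shows that this is a submodel. Along it, the law of $C$ given $\delta=0$ and $Z$ does not change. Its score is $\mathcal S(y'U+k)$, where

$$k(t,z)=1\{t<1\}k_1(t)-k_2(t)-r_0(z)\int_0^tk_1\,dA_0.$$

Both $\int_0^tk_1\,dA_0$ and $k_2$ range freely over the Lipschitz functions vanishing at $0$, which are dense in $L_2(H_0)$. The closure of these $k$ is therefore the set of all functions $\varphi(t)'x(z)$ with $\varphi\in L_2(H_0)^2$.

By (3.3) and (3.6), $U^*=\mathcal S(U)-\mathcal S(Bx)$ is the residual of $\mathcal S(U)$ after projection on the nuisance scores. It is also orthogonal to scores for $Q$ and for the law of $C$ given $\delta=0$ and $Z$. Indeed, it has conditional mean zero given $Z$, and it is a function of $Z$ when $\delta=0$. So $U^*$ is the efficient score. An estimator with influence function $\Omega^{-1}U^*$ is regular and attains the convolution bound [20, Lemmas 25.23 and 25.25]. ∎

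Let $\mathcal A$ index the nonzero components of $\beta_0$ together with all components of $\gamma$.

**Theorem 3.3** Assume (A), $\sqrt n\kappa_n\to0$ and $n\kappa_n\to\infty$. Then:

(1) (Selection) With probability tending to one, $\hat\beta^{\rm aL}$ has the same signs and zeros as $\beta_0$.

(2) (Asymptotic normality) $\sqrt n(\hat\theta^{\rm aL}_{\mathcal A}-\theta_{0\mathcal A})\xrightarrow{d}N\big(0,(\Omega_{\mathcal{AA}})^{-1}\big)$.

If the death hazard after onset is bounded, this covariance is the information bound when the zeros are known.

**Proof** Let $s_j=\operatorname{sign}(\beta_{0j})/|\hat\beta_j|$ for the nonzero components of $\beta_0$, and $s_j=0$ for the components of $\gamma$. Let $\theta^\circ$ vanish off $\mathcal A$, with

$$\theta^\circ_{\mathcal A}=(\check\Omega_{\mathcal{AA}})^{-1}\{(\check\Omega\hat\theta)_{\mathcal A}-\kappa_ns\}.$$

By Theorem 3.2, $\theta^\circ_{\mathcal A}-\theta_{0\mathcal A}=(\Omega_{\mathcal{AA}})^{-1}\mathbb P_nU^*_{\mathcal A}+o_p(n^{-1/2})$. So $\theta^\circ$ has the correct signs for $\beta$ with probability tending to one.

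For $j\notin\mathcal A$, we have $|\hat\beta_j|\,|\{\check\Omega(\theta^\circ-\hat\theta)\}_j|=O_p(n^{-1})=o_p(\kappa_n)$. Thus, with probability tending to one, $\theta^\circ$ satisfies the optimality conditions of the strictly convex problem (3.5). The last assertion follows from step (4) above, with $y$ supported on $\mathcal A$. ∎

**Remark** Neither (3.4) nor (3.5) needs a bandwidth or an estimate of the lethality. For fixed $\gamma$, the criterion (3.1) is concave in $(\beta,A)$.

## 4 Minimax Rates

We now drop (A), and ask what is possible when $\rho(\gamma)$ vanishes or $\gamma$ is small. Fix $t_0\in(0,1)$, and define

$$h_n(\gamma)=\min\{1,(n|\gamma|^2)^{-1/5}\},\qquad R_n(\gamma)=n^{-1/2}+\min\Big\{|\gamma|^{3/5}n^{-1/5},\ \frac{|\gamma|}{\rho(\gamma)\sqrt n}\Big\}.$$

The last fraction is read as $\infty$ when $\rho(\gamma)=0$.

### 4.1 Upper Bounds

Let $\Phi$ be the unit ball of $C^p$. For a signed measure $\nu$ on $[0,1)\times[-1,1]^p$ and an interval $I$, put

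$$\|\nu\|_I=\sup\Big\{\Big|\int1\{t\in J\}\phi(z)\,d\nu\Big|:\ \phi\in\Phi,\ J\subset I\text{ an interval}\Big\}.$$

Let $\nu_\vartheta=f_\vartheta\,dt\,dQ$ and $\nu_{n,\vartheta}=f_\vartheta\,dt\,dQ_n$. Let $\nu_n$ put mass $1/n$ at $(C_i,Z_i)$ for each tumor-free natural death. With $I_1=[0,h_n(\gamma))$ and $I_2=[t_0,t_0+h_n(\gamma))\cap[0,1)$, define

$$\mathcal M_n(\vartheta)=\|\nu_n-\nu_{n,\vartheta}\|_{[0,1)}+h_n(\gamma)^{-1/2}\sum_{k=1}^2\|\nu_n-\nu_{n,\vartheta}\|_{I_k}.$$

The intervals depend on the candidate value of $\gamma$. Let $\bar\vartheta\in\mathcal V$ minimize $\mathcal M_n$ to within $n^{-1/2}$. This estimator does not use the terminal examination.

For $\vartheta,\tilde\vartheta\in\mathcal V$, write $\epsilon_I=\|\nu_\vartheta-\nu_{\tilde\vartheta}\|_I$ and $\epsilon=\epsilon_{[0,1)}$. The first lemma linearizes the model without a remainder. This is why no smoothness of the hazards is needed.

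**Lemma 4.1** For every $\phi\in\Phi$ and every interval $J\subset[0,1)$,

$$\Big|\int_J\operatorname{Cov}_Q\{\phi,\Delta(t,\cdot)\}\,dA(t)\Big|\le K\epsilon_J.$$

**Proof** Put $\Delta^\circ=\Delta-Q\Delta$, $G=\int_0^1e^{s\Delta^\circ}ds$ and $W=we^{-\Delta^\circ}$. Then $w=W(1+G\Delta^\circ)$, while $\tilde w/W$ depends only on $t$. Hence

$$(f_\vartheta-f_{\tilde\vartheta})/W=\alpha e^{-\Lambda}G\Delta^\circ+k(t)$$

for some function $k$. Let

$$\chi(t,z)=\frac{e^{\Lambda(t)}}{G(t,z)W(t,z)}\Big\{\phi(z)-\frac{Q(\phi/G)}{Q(1/G)}\Big\}.$$

The centering removes $k$, so that $Q[\chi(f_\vartheta-f_{\tilde\vartheta})]=\alpha\operatorname{Cov}_Q(\phi,\Delta)$.

The function $\chi$ involves $A$, $\tilde A$ and $\Lambda$, but not their derivatives. Thus $t\mapsto\chi(t,\cdot)$ is bounded and Lipschitz as a map into $C^p$, with constants at most $K$. Approximate it by step functions of $t$ and sum by parts. This gives $|\int1\{t\in J\}\chi\,d(\nu_\vartheta-\nu_{\tilde\vartheta})|\le K\epsilon_J$. ∎

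**Lemma 4.2** There is $h_0>0$ such that the following hold for all $\vartheta,\tilde\vartheta\in\mathcal V$.

(1) If $I=[0,h)$ with $h\le h_0$, then $|u|+h|v|\le K(|\gamma|h^2+\epsilon_I/h)$.

(2) Fix $M\ge1$. If $\gamma\ne0$, $|\tilde\gamma|\le M|\gamma|$ and $\rho(\gamma)\ge|\gamma|^2/M$, then $|u|+|v|\le K\epsilon/|\gamma|$.

(3) If $I=[t_0,t_0+h)\subset[0,1)$, then $|\gamma|\,|\Lambda(t_0)-\tilde\Lambda(t_0)|\le K(|u|+|v|+|\gamma|h+\epsilon_I/h^2)$.

**Proof** We begin with an elementary fact. Let $I=[t_1,t_1+h)$, and let $\varphi(t)$ be either $t-t_1$ or $A(t)-A(t_1)$. Suppose that $|y(t)-y_0-\varphi(t)y_1|\le e_1$ on $I$, and that $|\int_Jy\,dA|\le e_2$ for all intervals $J\subset I$. Then

$$|y_0|+h|y_1|\le K(e_1+e_2/h).\tag{4.1}$$

This follows by averaging $y$ with respect to $dA$ over the first and last thirds of $I$. The two averages of $\varphi$ differ by at least $h/(3L)$.

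By (2.4),

$$y(t):=\Sigma^{-1}\operatorname{Cov}_Q\{Z,\Delta(t,Z)\}=u-tv-a(t)b-\tilde A(t)(b-\tilde b),$$

and Lemma 4.1 gives $|\int_Jy\,dA|\le K\epsilon_J$.

Put $\omega=e^{-\Lambda(t_1)}Qw(t_1,\cdot)$. For $t\in I$, the $\nu_\vartheta$-mass of $[t_1,t)$ is $\omega\{A(t)-A(t_1)\}+O(h^2)$. The same holds for $\tilde\vartheta$, and the two masses differ by at most $\epsilon_I$. Therefore

$$a(t)=a(t_1)+(1-\omega/\tilde\omega)\{A(t)-A(t_1)\}+O(h^2+\epsilon_I).\tag{4.2}$$

(1) Take $t_1=0$. Then $a(0)=0$, and $\omega=Qr$ gives $|1-\omega/\tilde\omega|\le K|u|$. By (4.2),

$$y(t)=u-tv+O(h|u|+|\gamma|h^2+\epsilon_I).$$

Apply (4.1), and choose $h_0$ small enough to absorb the term $Kh|u|$.

(2) The function $\phi=r^\perp/\rho$ has $\|\phi\|_{C^p}\le K$ and is orthogonal to affine functions. By (2.4),

$$\operatorname{Cov}_Q(\phi,\Delta)=-\rho\,a(t)-\tilde A(t)\,Q[\phi(r-\tilde r-u'z)].$$

We have $|r-\tilde r-u'z|\le K|\gamma||u|$ and $|b|/\rho\le K/|\gamma|$. Thus

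$$y(t)-\rho^{-1}b\operatorname{Cov}_Q(\phi,\Delta)=u-tv+O(t|u|).$$

By Lemma 4.1, the $dA$-integrals of the left side over intervals are at most $K\epsilon/|\gamma|$. Apply (4.1) on $[0,h)$ with a sufficiently small fixed $h$.

(3) Take $t_1=t_0$. By (4.2),

$$y(t)=y(t_0)-(1-\omega/\tilde\omega)\{A(t)-A(t_0)\}b+O(h|u|+h|v|+|\gamma|h^2+\epsilon_I).$$

Hence (4.1) gives

$$|y(t_0)|+h|1-\omega/\tilde\omega||b|\le K(h|u|+h|v|+|\gamma|h^2+\epsilon_I/h).$$

Also $|a(t_0)||b|\le|y(t_0)|+K(|u|+|v|)$. By the definition of $\omega$,

$$|\Lambda(t_0)-\tilde\Lambda(t_0)|\le K\{|1-\omega/\tilde\omega|+|a(t_0)|+|u|+|v|\}.$$

Combine these three bounds with $|b|\ge c|\gamma|$. ∎

**Theorem 4.3** Fix $\eta>0$ and $M\ge1$. There is a constant $K$ such that, for every $n$ and every $P\in\mathcal P$, with probability at least $1-\eta$,

$$|\bar\beta-\beta|\le K(n^{-1/2}+|\gamma|^{3/5}n^{-1/5}),\qquad|\bar\Lambda(t_0)-\Lambda(t_0)|\le Kh_n(\gamma).$$

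If $\rho(\gamma)=0$ or $\rho(\gamma)\ge|\gamma|^2/M$, then on the same event $|\bar\beta-\beta|\le KR_n(\gamma)$.

**Proof** Let $\vartheta$ be the true parameter, and put $\zeta_n=\sup_{\phi\in\Phi}|Q_n\phi-Q\phi|$. The maximal inequality of Section 2 gives

$$E\zeta_n\le Kn^{-1/2},\qquad E\|\nu_n-\nu_\vartheta\|_I\le K(|I|/n)^{1/2},$$

the latter with envelope $\delta1\{C\in I\}$. Moreover, $\|\nu_{n,\tilde\vartheta}-\nu_{\tilde\vartheta}\|_I\le K|I|\zeta_n$ for all $\tilde\vartheta\in\mathcal V$. So with probability at least $1-\eta$,

$$\zeta_n+\mathcal M_n(\vartheta)+\mathcal M_n(\bar\vartheta)\le Kn^{-1/2}.$$

Work on this event and take $\tilde\vartheta=\bar\vartheta$. Then $\epsilon\le Kn^{-1/2}$.

Apply Lemma 4.2(1) with $h=h_0$, and again with the two parameters interchanged. This shows that $|\bar\gamma|+n^{-1/2}$ and $|\gamma|+n^{-1/2}$ are within a constant factor of each other. The same is then true of $h_n(\bar\gamma)$ and $h_n(\gamma)$.

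Take $h=c\,h_n(\gamma)$, with $c$ so small that $h\le\min\{h_0,1-t_0,h_n(\gamma),h_n(\bar\gamma)\}$. For $I=[0,h)$ and $I=[t_0,t_0+h)$, the local terms of $\mathcal M_n$ give $\epsilon_I\le K(h/n)^{1/2}$. Lemma 4.2(1) now yields

$$|u|+|v|\le K\{|\gamma|h+(nh^3)^{-1/2}\}.$$

If $n|\gamma|^2\le1$, the right side is at most $Kn^{-1/2}$. The bound for $\Lambda$ is then trivial, since $h_n(\gamma)=1$.

If $n|\gamma|^2>1$, both terms on the right are of order $|\gamma|h_n(\gamma)=|\gamma|^{3/5}n^{-1/5}$. Lemma 4.2(3) then gives the bound for $\Lambda$. In this case we also have $|\bar\gamma|\le K|\gamma|$. If $\rho(\gamma)\ge|\gamma|^2/M$, Lemma 4.2(2) gives

$$|v|\le\frac{K}{|\gamma|\sqrt n}\le\frac{K|\gamma|}{\rho(\gamma)\sqrt n}.$$

This proves the last assertion, which for $\rho(\gamma)=0$ is the first bound. ∎

### 4.2 Lower Bounds

Fix $\xi\in(0,1]$. Let $\mathcal P_{\gamma,\xi}$ consist of the laws in $\mathcal P$ with the given $\gamma$ whose death hazard after onset is Markov and satisfies $\alpha r\le\mu\le(1+\xi)\alpha r$.

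**Theorem 4.4** There is $c>0$ such that, for every $n$, every $|\gamma|\le L$, and all estimators $\beta^\dagger$ and $\Lambda^\dagger$ based on the full data,

$$\sup_{\mathcal P_{\gamma,\xi}}P\{|\beta^\dagger-\beta|\ge cR_n(\gamma)\}\ge\tfrac13,\qquad\sup_{\mathcal P_{\gamma,\xi}}P\{|\Lambda^\dagger-\Lambda(t_0)|\ge ch_n(\gamma)\}\ge\tfrac13.$$

In $\mathcal P_{0,\xi}$, the value $\Lambda(t_0)$ is not identifiable.

**Proof** Let $P_0$ have $\alpha_0=\lambda_0=1$, $\beta_0=0$ and $\mu_0=(1+\xi/2)r$. Then $V_0(t,z)\ge ct$.

Take a vector $v$, and a function $a$ with Lipschitz derivative such that $a(0)=a'(0)=a'(1)=0$. Define an alternative with the same $\gamma$ by

$$\beta=v,\qquad A=t+a,\qquad\Lambda=t-b_*a+\log(1+a'),\qquad q=q_0.$$

Put $\sigma=\|a''\|_\infty+|v|$. For small $\sigma$, both $\alpha$ and the onset hazard equal $1+O(\sigma)$, and $V=V_0+O(\sigma t)$. Thus $\mu=q_0/V=\mu_0\{1+O(\sigma)\}$. By Lemma 2.2, this defines a law $P\in\mathcal P_{\gamma,\xi}$ once $\sigma$ is below a fixed constant.

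Substitution in (2.3) gives

$$w\,dH=e^{-k}w_0\,dH_0,\qquad k(t,z)=a(t)\{r(z)-b_*\}+tv'z.$$

This includes the atom at $1$, because $a'(1)=0$. Natural deaths with tumor have the same subdensity under both laws. For the remaining outcome, $V(1,z)-V_0(1,z)=\int(1-e^{-k})w_0\,dH_0$, and $V_0(1,z)\ge c$. The chi-square divergence between the laws of one observation therefore satisfies

$$\chi^2(P,P_0)\le K\int Q(k^2)\,dH_0.\tag{4.3}$$

We make three choices, each with a small constant $c_1$. Note that $Q(r-b_*)^2\le K|\gamma|^2$ and $|\gamma|^2h_n(\gamma)^5\le1/n$.

(1) Take $a=0$ and $|v|=c_1n^{-1/2}$. Then (4.3) is at most $Kc_1^2/n$.

(2) Let $\gamma\ne0$, $h=h_n(\gamma)$ and $s=c_1\min\{h,1/(\rho(\gamma)\sqrt n)\}$. With $\psi(y)=-y(1-y)_+^2$, take

$$a(t)=s\{t+h\psi(t/h)-h\psi((1-t)/h)\},\qquad v=-sb.$$

Since $\psi(0)=0$ and $\psi'(0)=-1$, the boundary conditions hold, and $\sigma\le Kc_1$. Now

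$$k=\{a(t)-st\}(r-b_*)+st\,r^\perp.$$

The function $a(t)-st$ is $O(sh)$, is supported on a set of length at most $2h$, and vanishes at $1$. So (4.3) is at most $Ks^2\{h^3|\gamma|^2+\rho(\gamma)^2\}\le Kc_1^2/n$. Also $|v|\ge cs|\gamma|$.

The larger of the separations $|v|$ in (1) and (2) is at least a constant multiple of $R_n(\gamma)$. When $n|\gamma|^2\le1$, choice (1) alone suffices.

(3) Let $h=h_n(\gamma)\min(t_0,1-t_0)$. Take $v=0$ and

$$a(t)=c_1h(t-t_0)\big(1-|t-t_0|/h\big)_+^2.$$

Then $\sigma\le Kc_1$ and $\Lambda(t_0)-\Lambda_0(t_0)=\log(1+c_1h)$. The bound (4.3) is at most $Kc_1^2h^5|\gamma|^2\le Kc_1^2/n$. If $\gamma=0$, then $k=0$ and the two observed laws coincide.

In each case the chi-square divergence between the laws of the sample is at most $\exp(Kc_1^2)-1$. For small $c_1$, their total variation distance is at most $1/3$. Any estimator then misses by at least half the separation, with probability at least $1/3$, under one of the two laws. ∎

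## 5 An Application to Dose-Response Designs

At a fixed $\gamma\ne0$, Theorems 4.3 and 4.4 give a dichotomy for every design. The optimal rate for $\beta$ is $n^{-1/2}$ if $\rho(\gamma)>0$, and $n^{-1/5}$ if $\rho(\gamma)=0$. For example, $\rho(\gamma)>0$ for three levels of a toxic dose. It also holds for a $2\times2$ design in which both factors affect tumor-free death.

The toxicity is not known in advance, so the worst case over $\gamma$ also matters.

**Corollary 5.1** (1) Suppose that, for each $j$, the support of $Q$ contains three points on a line parallel to the $j$-th axis. Then the minimax rate for $\beta$ at $\gamma$ is, uniformly in $|\gamma|\le L$,

$$n^{-1/2}+\min\{|\gamma|^{3/5}n^{-1/5},\ |\gamma|^{-1}n^{-1/2}\}.$$

The minimax rate over $\mathcal P$ is $n^{-5/16}$.

(2) If some covariate takes only two values, the minimax rate for $\beta$ over $\mathcal P$ is $n^{-1/5}$.

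**Proof** (1) Let $\gamma\ne0$, and choose $j$ with $\gamma_j\ne0$. Both $e^{\gamma'z}$ and $(\gamma'z)^2$ are strictly convex along the $j$-th line, so neither is affine on the support.

As a function of $(|\gamma|,\gamma/|\gamma|)$, the ratio $\rho(\gamma)/|\gamma|^2$ extends continuously to $|\gamma|=0$. Its value there, in direction $y$, is half the distance of $(y'z)^2$ from the affine functions. The ratio is thus positive on a compact set, and $\rho(\gamma)\asymp|\gamma|^2$.

Theorems 4.3 and 4.4 now give the displayed rate. The two entries of the minimum agree at $|\gamma|=n^{-3/16}$, where they equal $n^{-5/16}$.

(2) Take a fixed $\gamma\ne0$ supported on that covariate. Then $\rho(\gamma)=0$, and Theorem 4.4 gives the lower bound. The first bound of Theorem 4.3 matches it. ∎

For $p=1$ these two cases cover all designs, and they give the table in Section 1.

The same rates govern selection. Let $R_n^*$ be $n^{-5/16}$ in case (1) and $n^{-1/5}$ in case (2), and let $t_n/R_n^*\to\infty$. By Theorem 4.3, keeping the components with $|\bar\beta_j|>t_n$ recovers the support with probability tending to one, uniformly over laws whose nonzero coefficients exceed $2t_n$ in size. Conversely, the proof of Theorem 4.4 shows that no test uniformly separates $\beta=0$ from $|\beta|\ge cR_n^*$.

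## 6 Concluding Remarks

Additive hazards regression with current status data does not require conditional independence, or any other model for death after onset, provided that tumor-free death follows a proportional hazards model. Unknown lethality nevertheless has a cost, and this cost depends on the design. With a toxic compound, a third dose level improves the rate for the carcinogenic effect from $n^{-1/5}$ to $n^{-1/2}$. At fixed $\gamma\neq0$ the incidence curve is recovered at the pointwise rate $n^{-1/5}$, compared with the familiar cube-root rate under independent monitoring.

The results rest on the two regression forms in (2.1). These describe transition hazards, so frailty and copula models for latent times are in general not submodels. The results also use natural deaths from the start of the study, through the lower bound on $\alpha$. The constants may be large when early deaths are rare, and we report no numerical study. The estimator of Section 4 establishes what is attainable, and we do not give a fast algorithm for it.

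The upper and lower bounds for $\beta$ need not match when $\rho(\gamma)$ is positive but of smaller order than $|\gamma|^2$, which can happen only with several covariates. That range remains open, as do time-dependent covariates and growing dimension.
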